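\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Weak Supermodularity of Nonconvex Markets\\ under Uncertain Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In a market with nonconvex costs, a bidder using $n$ identities can multiply its Vickrey-Clarke-Groves payment by $n$. The standard examples are tailored to a known demand. We ask how much of this gain survives when bids are fixed before the demand is realized. Suppose there are $t$ supply types and the logarithm of the demand density grows at a bounded rate. We show that a coalition submitting convex bids has an expected supermodularity ratio of at least $1/(t+s)$, where $s$ is its offered capacity weighted by that rate. This holds for any number of identities and any nonconvexities in the rest of the market, and $t+s$ is optimal up to an additive one. For one supply type with nonnegative demand and free over-procurement, convex shill bids are unprofitable in every market if and only if the demand density is nonincreasing. We then allow arbitrary bids, assuming free disposal and a log-Lipschitz density. The expected payment of a coalition exceeds that of a single zero-price bid of equal capacity by a factor bounded independently of $n$. The inverse ratio is at most logarithmic in $n$ and in the inverse of the coalition's reported margin, and block bids attain this order.
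\end{abstract}

\section{Introduction}

Electricity markets are nonconvex. Generators have start-up costs and minimum output levels, and reserves are often offered in indivisible blocks. These markets also operate under uncertainty, since the same offer may be cleared against many different realizations of the demand~\cite{klemperer}. This paper studies how the two features interact when bidders manipulate the payment rule.

The Vickrey-Clarke-Groves (VCG) mechanism gives no bidder a reason to misreport under a single name~\cite{vickrey,clarke,groves}. It can, however, reward collusion among losers and bidding under several names, known as shill bidding~\cite{ausubel,yokoo,sher}. These manipulations are ruled out when the market objective is supermodular in the set of bidders~\cite{yokoo,ausubel,kswk}. In combinatorial auctions, shill bidding is also ruled out when the combined valuation of the rivals is submodular~\cite{lehmann}. A single rival with a block bid can destroy properties of this kind.

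Karaca and Kamgarpour~\cite{kk} introduced the supermodularity ratio to treat such markets. They bounded the gain from manipulation by the inverse ratio minus one, times the surplus that the coalition reports. For a coalition of $n$ identities, their argument shows that the ratio is at least $1/n$. This cannot be improved, even if the coalition bids linearly. If $n$ zero-price bids exactly cover the demand and the only alternative is a block, then each of the $n$ bids is paid the price of the whole block. They also remarked that such profits may be hard to collect without full information, but they did not quantify this effect.

Previous work on shill bidding with incomplete information has considered uncertainty about the rivals. Gafni, Lavi and Tennenholtz~\cite{glt} study when truthful bidding is a Bayesian equilibrium in an auction of two identical items among single-minded bidders. Gafni and Tennenholtz~\cite{gt} study cautious bidders who have no prior. We are not aware of a bound on the expected gain in a general nonconvex market that improves on the factor $n$.

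Our goal is to determine how far demand uncertainty alone improves the supermodularity ratio. The manipulators may know the network, the bids of all rivals, and the distribution of the demand. They lack only its realization. Since the dispatch adapts to the realization, their bids can still single out the demand levels at which a nonconvexity is profitable.

We make the following contributions. First, we consider $t$ supply types and a demand density whose logarithm grows at a bounded rate. For a coalition with convex bids, we replace the factor $n$ by $t+s$, where $s$ compares its offered capacity with the spread of the demand. The rivals and the constraints need not be convex. Second, for a single supply type with nonnegative demand and free over-procurement, we characterize the densities under which convex shill bids are never profitable. Third, we treat arbitrary bids under free disposal and a log-Lipschitz density. We bound the expected payments independently of $n$, and we obtain a logarithmic bound on the inverse ratio. Finally, we show by examples that the first bound and the payment bound are tight up to an additive one, and that the logarithmic bound is attained up to a constant factor. Both bounds on the ratio come from one lemma. It replaces $n$ by the number of bidders whose dispatch cannot be predicted from the dispatch of their partners.

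Section~\ref{sec:mech} describes the market and the assumptions on the demand. Section~\ref{sec:main} treats convex bids in Theorem~\ref{thm:convex} and arbitrary bids in Theorem~\ref{thm:general}. Section~\ref{sec:ex} contains the examples.

\section{Mechanism framework}\label{sec:mech}

We use the reverse auction of~\cite{kk}, with the demand made explicit. There is a finite set of bidders $L$ and there are $t$ types of supply, such as power at different buses or hours. Bidder $l$ submits a lower semicontinuous bid $b_l:\X_l\to\R_+$, where $\X_l\subset\R^t_+$ is compact, $0\in\X_l$, and $b_l(0)=0$. True costs $c_l$ have the same properties. A bid is \textit{convex} if both $\X_l$ and $b_l$ are convex.

After the bids are submitted, a demand $\xi\in\R^t$ is drawn from a density $f$. The operator observes $\xi$ and clears the market. For $S\subseteq L$, the market objective is
\begin{equation}\label{eq:model}
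J(S,\xi)=\min_{x_l\in\X_l,\ l\in S}\ \sum_{l\in S}b_l(x_l)+d\Big(\xi-\sum_{l\in S}x_l\Big).
\end{equation}
The lower semicontinuous function $d:\R^t\to[0,\infty]$ is the cost of handling the residual demand. The value $\infty$ encodes constraints. For instance, $d$ can describe DC or AC power flow limits on the net withdrawals, together with load shedding and backup units. By compactness, the minimum in~\eqref{eq:model} is attained and $J(S,\cdot)$ is lower semicontinuous. We call $\bar J(S)=\E[J(S,\xi)]$ the \textit{expected market objective}, and we write $L_{-K}=L\setminus K$ and $L_{-l}=L\setminus\{l\}$.

\subsection{Payment rule and coalitions}

Let $x^*(\xi)$ solve~\eqref{eq:model} for $S=L$, with ties broken measurably. The VCG payment is
\[
p_l(\xi)=b_l(x_l^*(\xi))+J(L_{-l},\xi)-J(L,\xi).
\]
Throughout, we fix a coalition $K=\{1,\dots,n\}\subseteq L$. The rest of the market is summarized by the \textit{residual cost} $R(\xi)=J(L_{-K},\xi)$, and we always assume that $\E[R(\xi)]<\infty$. For $x\in\X=\prod_{k\in K}\X_k$, we write $b(x)=\sum_{k}b_k(x_k)$ and $q(x)=\sum_kx_k$. Then
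\[
J(L,\xi)=\min_{x\in\X}\ b(x)+R(\xi-q(x)),
\]
and $J(L_{-k},\xi)$ is the same minimum with $x_k=0$. The expected reported surpluses of the coalition and of its members are
\[
\Delta=\bar J(L_{-K})-\bar J(L),\qquad \Delta_k=\bar J(L_{-k})-\bar J(L).
\]
They satisfy $0\le\Delta_k\le\Delta<\infty$.

\subsection{Assumptions on the demand}

Some assumption on $f$ is needed, since a sharply concentrated density reproduces a known demand. The first assumption only limits how fast the density can rise. Let $\Omega=\{r:d(r)<\infty\}+\R^t_+$. This set contains every demand that some set of bids can serve.

\begin{assumption}\label{as:one}
There is $\beta\in\R^t_+$ such that $f(\xi+v)\le e^{\beta^\top v}f(\xi)$ for all $\xi\in\Omega$ and $v\in\R^t_+$.
\end{assumption}

For nonconvex bids we use a stronger assumption, which includes free disposal.

\begin{assumption}\label{as:two}
The function $d$ is nondecreasing in each coordinate. The density is positive, and there is $\beta\in\R^t_+$ such that $|\ln f(\xi)-\ln f(\xi')|\le\sum_i\beta_i|\xi_i-\xi_i'|$ for all $\xi,\xi'\in\R^t$.
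\end{assumption}

Let $\bar x_k$ be the componentwise maximum of $\X_k$, and let $\bar x=\sum_{k\in K}\bar x_k$. We measure the offered capacity of the coalition by
\[
s=\sum_{k\in K}\max_{v\in\X_k}\beta^\top v,\qquad \bar s=\beta^\top\bar x.
\]
We have $s\le\bar s$, with equality if, for instance, each identity offers a single type. Dividing a given capacity $\bar x$ among more identities does not change $\bar s$.

Independent Laplace forecast errors with standard deviations $\sigma_i$ give $\beta_i=\sqrt2/\sigma_i$. In that case $\bar s$ is, up to a constant, the capacity counted in standard deviations. Logistic and Student errors are also covered. Gaussian errors are not, and we return to them after Corollary~\ref{cor:single}.

\section{Approximating coalition-proofness in expectation}\label{sec:main}

We first apply the ratio of~\cite{kk} to the expected market objective, one coalition at a time.

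\begin{definition}
The \textit{expected supermodularity ratio} of the coalition $K$ is the largest $\bar\gamma\in[0,1]$ such that $\bar\gamma\sum_{k\in K}\Delta_k\le\Delta$.
\end{definition}

Minimizing over all coalitions and all sets of participants gives the supermodularity ratio of $\bar J$ in the sense of~\cite{kk}. Since $\Delta_k\le\Delta$, we always have $\bar\gamma\ge1/n$.

To connect $\bar\gamma$ with manipulation, suppose that the identities in $K$ are controlled by a group of actual bidders. Let $c(q)$ be the least true cost at which this group can produce the total $q$, with $c(q)=\infty$ if it cannot. Let $q^*=\sum_{k\in K}x_k^*(\xi)$, and define
\[
\Pi=\E\Big[\sum_{k\in K}p_k(\xi)-c(q^*)\Big],\qquad
\Pi^*=\E\Big[R(\xi)-\min_q\{c(q)+R(\xi-q)\}\Big].
\]
Thus $\Pi$ is the expected profit of the group, and $\Pi^*$ is its expected profit from the single truthful bid $c$. For a shill bidder, $\Pi^*$ is the truthful profit. For colluders who almost surely lose when truthful, $\Pi^*=0$. The following is the argument of~\cite[Theorem~1]{kk} in expectation.

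\begin{proposition}\label{prop:gain}
We have $\Pi-\Pi^*\le\sum_{k\in K}\Delta_k-\Delta\le(\bar\gamma^{-1}-1)\Delta$.
\end{proposition}

The proof is in Appendix~\ref{app:gain}. The rest of this section bounds $\bar\gamma^{-1}$.

\subsection{Predicting the dispatch}

We order $\X$ by declaring $x\prec x'$ if $b(x)<b(x')$, or if $b(x)=b(x')$ and $x$ precedes $x'$ lexicographically in $\R^{tn}$. Every nonempty compact subset of $\X$ has a least element, and the least element of $\X$ is $0$. We write $(v,w)$ for the vector with $x_k=v$ and $x_{-k}=w$. Since $b$ is separable,
\begin{equation}\label{eq:order}
(v,w)\prec(v,w')\iff(0,w)\prec(0,w').
\end{equation}

\begin{definition}
A vector $x\in\X$ is a \textit{least-cost split} if it is the least element among the vectors with total $q(x)$. A \textit{predictor} for $k\in K$ is a Borel map $\Phi_k:\prod_{j\in K\setminus\{k\}}\X_j\to\X_k$ that takes finitely many values and satisfies $\Phi_k(0)=0$. It \textit{errs} at $x$ if $\Phi_k(x_{-k})\ne x_k$.
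\end{definition}

These notions involve only the bids of the coalition. For this reason, the next lemma applies to any residual cost.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:one} hold. Suppose there are predictors $\Phi_1,\dots,\Phi_n$ of which at most $\kappa$ err at any least-cost split. Then $\sum_{k\in K}\Delta_k\le(\kappa+s)\Delta$.
\end{lemma}

\begin{proof}
We consider pairs $z=(\xi,y)$ of a demand and a budget, with the measure $\mu=f(\xi)\,d\xi\,dy$. Define
\[
U=\{z:J(L,\xi)\le y<R(\xi)\},\qquad U_k=\{z:J(L_{-k},\xi)\le y<R(\xi)\}.
\]
Then $\mu(U)=\Delta$ and $\mu(U_k)=\Delta-\Delta_k$. We will map a large part of $U$ injectively into $U_k$.

The dispatches that are affordable at $z$ form the compact set
\[
F(z)=\{x\in\X:b(x)+R(\xi-q(x))\le y\}.
\]
We have $z\in U$ if and only if $F(z)\neq\emptyset$ and $0\notin F(z)$. For $z\in U$, let $\chi(z)$ be the least element of $F(z)$. It is nonzero. It is also a least-cost split, because a smaller vector with the same total would be affordable. Note that $\chi(z)$ need not be the economic dispatch. The map $F$ has a closed graph, and $\chi$ is obtained by minimizing $b$ and then each coordinate in turn. Hence $\chi$ is measurable by~\cite[Theorem~14.37]{rw}, which states that the set of minimizers of a normal integrand is a measurable set-valued map.

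Fix $k$, and remove the quantity and the cost of bidder $k$ from $z\in U$:
\[
T_k(z)=\big(\xi-\chi_k(z),\ y-b_k(\chi_k(z))\big).
\]
By the definition of $F$, we have $(0,w)\in F(T_k(z))$ if and only if $(\chi_k(z),w)\in F(z)$. Together with~\eqref{eq:order}, this shows that
\begin{equation}\label{eq:recover}
(0,\chi_{-k}(z))\text{ is the least element of }F(T_k(z))\cap\{x:x_k=0\}.
\end{equation}
Let $G_k$ be the set of $z\in U$ such that $\Phi_k$ does not err at $\chi(z)$. We draw two conclusions from~\eqref{eq:recover}.

First, $T_k$ is injective on $G_k$. Indeed, $T_k(z)$ determines $\chi_{-k}(z)$, the predictor then gives $\chi_k(z)$, and this determines $z$.

Second, $T_k(G_k)\subseteq U_k$. For $z\in G_k$ we have $\chi_{-k}(z)\ne0$, since otherwise $\chi_k(z)=\Phi_k(0)=0$ and $\chi(z)=0$. By~\eqref{eq:recover}, the set $F(T_k(z))$ contains a vector with $x_k=0$ but does not contain $0$. This is the condition for $T_k(z)\in U_k$. In particular, $\xi-\chi_k(z)\in\Omega$.

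Since $\Phi_k$ takes finitely many values, $G_k$ splits into finitely many measurable pieces on which $T_k$ is a translation. The images of these pieces are disjoint. With $s_k=\max_{v\in\X_k}\beta^\top v$, we obtain
\begin{equation}\label{eq:transport}
\Delta-\Delta_k\ \ge\ \mu(T_k(G_k))=\int_{G_k}f(\xi-\chi_k(z))\,d\xi\,dy\ \ge\ e^{-s_k}\mu(G_k)\ \ge\ \mu(G_k)-s_k\Delta .
\end{equation}
The second inequality is Assumption~\ref{as:one}. The third uses $e^{-s_k}\ge1-s_k$ and $\mu(G_k)\le\Delta$. Therefore $\Delta_k\le\mu(U\setminus G_k)+s_k\Delta$. Each point of $U$ lies in at most $\kappa$ of the sets $U\setminus G_k$, so summing over $k$ proves the lemma.
\end{proof}

\subsection{Coalitions with convex bids}

With convex bids, the dispatch of the partners reveals a price. This price predicts the dispatch of every bidder that is not marginal.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:one} hold and let the bids in $K$ be convex. The other bids and the function $d$ need not be convex. Then
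\[
\bar\gamma\ge\frac1{t+s},\qquad\text{and hence}\qquad \Pi-\Pi^*\le(t+s-1)\Delta .
\]
\end{theorem}

\begin{proof}
Suppose first that each $b_k$ is the lower convex envelope of finitely many points $(v,a_{k,v})$, $v\in V_k$. Here $0\in V_k\subset\R^t_+$, $a_{k,0}=0$, and $a_{k,v}>0$ for $v\ne0$. A \textit{best response} of bidder $k$ to a price $\lambda\in\R^t$ is a maximizer of $\lambda^\top x_k-b_k(x_k)$. The best responses form the convex hull of the points $v\in V_k$ that maximize $\lambda^\top v-a_{k,v}$. We call $k$ \textit{marginal} at $\lambda$ if there are at least two such points. We call the bids \textit{generic} if at most $t$ bidders are marginal at any price.

For fixed sets $V_k$, the bids are generic for almost all costs $(a_{k,v})_{v\neq0}$. To see this, choose $t+1$ bidders, and for each of them choose $v_k\ne v_k'$ in $V_k$. If one price makes all these pairs tie, then the vector with entries $a_{k,v_k}-a_{k,v_k'}$ lies in the range of $\lambda\mapsto(\lambda^\top(v_k-v_k'))_k$. This range is a proper subspace of $\R^{t+1}$, while the vector is a surjective linear function of the costs. Each of the finitely many choices therefore excludes a null set.

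Assume now that the bids are generic. Let $P_j(x_j)=\partial b_j(x_j)$ be the closed convex set of prices to which $x_j$ is a best response. Given $x_{-k}$, take the price of least Euclidean norm in $\bigcap_{j\in K\setminus\{k\}}P_j(x_j)$, and let $\Phi_k(x_{-k})$ be the best response of $k$ to this price. If the intersection is empty or the best response is not unique, set $\Phi_k(x_{-k})=0$. The values of $\Phi_k$ lie in $V_k$. The map is Borel, because the subdifferential of a polyhedral function takes finitely many values, each on a Borel set. If $x_{-k}=0$, the selected price is $0$ and the best response is $0$. Thus $\Phi_k$ is a predictor.

Let $x$ be a least-cost split. It minimizes $b$ subject to a fixed total, so $\bigcap_{j\in K}P_j(x_j)$ is nonempty by linear programming duality. Let $\lambda$ be its point of least norm, and suppose that $k$ is not marginal at $\lambda$. Then $x_k$ is the unique best response to all prices near $\lambda$, so $\lambda$ is an interior point of $P_k(x_k)$. It follows that $\lambda$ is a local minimizer of the norm on $\bigcap_{j\in K\setminus\{k\}}P_j(x_j)$. By convexity it is the global minimizer, and so $\Phi_k(x_{-k})=x_k$. Hence at most $t$ predictors err at $x$, and Lemma~\ref{lem:key} gives $\sum_k\Delta_k\le(t+s)\Delta$.

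Appendix~\ref{app:limit} extends this inequality to all convex bids by approximation. The bound on the profit then follows from Proposition~\ref{prop:gain}.
\end{proof}

The proof uses $t$ only to bound the dimension of the span of the sets $\X_k$, $k\in K$. We may therefore replace $t$ by the number of types that the coalition offers. For example, convex bids for one hour at one bus have $\bar\gamma\ge1/(1+s)$ in any network.

For a single type, the gain can vanish altogether. The next result covers a reserve auction in which over-procurement is free and the rivals may submit blocks.

\begin{corollary}\label{cor:single}
Let $t=1$ and let the demand be nonnegative with density $f$. Consider all markets in which $d(r)=0$ for $r\le0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] After a change on a null set, $f$ is nonincreasing on $\R_+$.
\item[(ii)] In each of these markets, every coalition with convex bids has $\bar\gamma=1$.
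\item[(iii)] In each of these markets, no bidder can raise its expected profit by convex shill bids.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that (i) holds, where we allow $f(0)=\infty$. We have $R(r)=0$ for $r\le0$. If a dispatch of the coalition has $q(x)>\xi\ge0$, then scaling it down to the total $\xi$ does not raise its cost, by convexity. Hence $\Delta$ and $\Delta_k$ are the same as in the market with bidders $K$ whose operator cost is $R$ on $\R_+$ and $\infty$ elsewhere. In that market $\Omega=\R_+$, and Assumption~\ref{as:one} holds with $\beta=0$. Theorem~\ref{thm:convex} gives (ii), and Proposition~\ref{prop:gain} shows that (ii) implies (iii).

Suppose that (iii) holds, and fix $a\ge0$ and $h>0$. Let $d(r)=1$ for $r>a$ and $d(r)=0$ otherwise. A sole bidder with zero cost on $[0,2h]$ earns $\PP(a<\xi\le a+2h)$ when truthful. With two zero-price bids on $[0,h]$, it earns $2\PP(a+h<\xi\le a+2h)$. Therefore $\PP(a+h<\xi\le a+2h)\le\PP(a<\xi\le a+h)$. The distribution function is thus continuous and midpoint concave on $\R_+$. It is therefore concave, which is (i).
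\end{proof}

Assumption~\ref{as:one} enters the proof of Theorem~\ref{thm:convex} only in~\eqref{eq:transport}. For any positive continuous density, keeping the integrand in~\eqref{eq:transport} gives
\[
\sum_{k}\Delta_k\le\E\big[(t+s(\xi))\,(R(\xi)-J(L,\xi))\big],\qquad s(\xi)=\sum_{k}\max_{v\in\X_k}\Big(1-\frac{f(\xi-v)}{f(\xi)}\Big).
\]
For $t=1$ and a Gaussian demand with mean $\xi_0$ and variance $\sigma^2$, the inequality $1-e^{-u}\le u$ gives $s(\xi)\le\bar x\max\{\xi_0-\xi+\bar x,0\}/\sigma^2$. This is again independent of $n$.

\subsection{Coalitions with arbitrary bids}

If the market accepts block bids, a manipulator can submit them too. We will see in Section~\ref{sec:blocks} that the ratio can then stay below $2/n$, however large the forecast error is. We now show that under free disposal this requires a very small reported surplus. The benchmark is
\[
\Delta^0=\E[R(\xi)-R(\xi-\bar x)].
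\]
Under Assumption~\ref{as:two}, this is the expected VCG payment to a single bid that replaces $K$ and offers the box $[0,\bar x]$ at zero price. It is the counterpart of the zero-bid benchmark in~\cite{kk}. Every function $J(S,\cdot)$ is then nondecreasing, and $J(L,\xi)\ge R(\xi-\bar x)$ gives $\Delta\le\Delta^0$. We refer to $\Delta/\Delta^0$ as the \textit{reported margin}. Note also that $R$ is finite everywhere, since it is nondecreasing and integrable against a positive density.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:two} hold. For arbitrary bids in $K$, the following statements hold.
\begin{itemize}
\item[(i)] The expected payments satisfy $\sum_{k\in K}\E[p_k(\xi)]\le(1+\bar s)\Delta^0$.
\item[(ii)] If $\Delta>0$ and $\rho=\Delta^0/\Delta$, then $\bar\gamma^{-1}\le2+2\bar s+t\log_2(2n^2\rho)$.
\end{itemize}
\end{theorem}

Both parts use the following estimate on the effect of shifting the demand.

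\begin{lemma}\label{lem:shift}
Let Assumption~\ref{as:two} hold, and let $h_1,\dots,h_m\in\R^t_+$ add up to $\bar x$. If the Borel functions $g_j$ satisfy $R(\xi-\bar x+h_j)\le g_j(\xi)\le R(\xi)$ for all $\xi$, then
\[
\sum_{j=1}^m\E[g_j(\xi)-g_j(\xi-h_j)]\le(1+\bar s)\Delta^0 .
\]
\end{lemma}

\begin{proof}
The functions $r_j(\xi)=R(\xi-h_1-\dots-h_{j-1})$ obey the same bounds as $g_j$, and for them the sum telescopes to $\Delta^0$. The difference $u_j=g_j-r_j$ satisfies $|u_j|\le W_j$, where $W_j(\xi)=R(\xi)-R(\xi-\bar x+h_j)$. Therefore
\begin{align*}
\E[u_j(\xi)-u_j(\xi-h_j)]&=\int u_j(\xi)\,\big(f(\xi)-f(\xi+h_j)\big)\,d\xi\\
&\le\frac{\beta^\top h_j}2\int W_j(\xi)\,\big(f(\xi)+f(\xi+h_j)\big)\,d\xi\\
&=\frac{\beta^\top h_j}2\,\big(\E[W_j(\xi)]+\E[W_j(\xi-h_j)]\big)\ \le\ \beta^\top h_j\,\Delta^0 .
\end{align*}
The first inequality uses $|a-a'|\le\frac12(a+a')|\ln a-\ln a'|$ for $a,a'>0$. The second holds because $W_j(\xi)$ and $W_j(\xi-h_j)$ are both at most $R(\xi)-R(\xi-\bar x)$. Summing over $j$ proves the lemma.
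\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Let $g_k=J(L_{-k},\cdot)$. Optimality of the dispatch gives $J(L,\xi)=b_k(x_k^*)+g_k(\xi-x_k^*)$. Since $g_k$ is nondecreasing,
\[
p_k(\xi)=g_k(\xi)-g_k(\xi-x_k^*)\le g_k(\xi)-g_k(\xi-\bar x_k).
\]
The other members of $K$ supply at most $\bar x-\bar x_k$ at nonnegative cost, so $R(\xi-\bar x+\bar x_k)\le g_k(\xi)\le R(\xi)$. Lemma~\ref{lem:shift} with $h_k=\bar x_k$ gives the claim.

(ii) The case $n=1$ is trivial, so let $n\ge2$. Set $m=\lceil n\rho\rceil$ and $h=\bar x/m$. We round the bids to the grid in $\R^t_+$ that has spacing $\bar x_i/(nm)$ in coordinate $i$. For each grid point $v$ lying below some point of $\X_k$, define
\[
\tilde b_k(v)=\min\{b_k(x_k):x_k\in\X_k,\ x_k\ge v\}.
\]
These are bids with finite domains contained in $[0,\bar x_k]$. We mark the quantities of the rounded market with a tilde.

We first bound the rounding error. A rounded dispatch can be replaced by a larger original dispatch of the same cost. Hence $\tilde J\ge J$ for every set of participants, and $\tilde\Delta\le\Delta$. Conversely, rounding down a dispatch of $K$ loses at most $h$ in total and does not raise the bid cost. Therefore
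\[
\tilde J(L,\xi)\le g(\xi):=\min\{R(\xi),\,J(L,\xi+h)\}.
\]
We have $R(\xi-\bar x+h)\le g(\xi)\le R(\xi)$ and $g(\xi-h)\le J(L,\xi)$. Applying Lemma~\ref{lem:shift} to $m$ copies of $g$ and $h$ gives
\[
\E[\tilde J(L,\xi)-J(L,\xi)]\le\E[g(\xi)-g(\xi-h)]\le\frac{(1+\bar s)\Delta^0}m\le\frac{(1+\bar s)\Delta}n .
\]
Since $J(L_{-k},\cdot)\le\tilde J(L_{-k},\cdot)$, it follows that $\Delta_k\le\tilde\Delta_k+(1+\bar s)\Delta/n$.

We next construct predictors for the rounded bids. Let $\Sigma$ be their set of least-cost splits. Distinct members of $\Sigma$ have distinct totals, so $|\Sigma|\le(nm+1)^t$. For $x_{-k}\ne0$, consider the members of $\Sigma$ that agree with $x$ on bidders $1,\dots,k-1$. Let $\Phi_k(x_{-k})$ be a most frequent quantity of bidder $k$ among them, or $0$ if there are none. Set $\Phi_k(0)=0$.

Fix $x\in\Sigma$, and let $N_k$ count the members of $\Sigma$ that agree with $x$ on the first $k$ bidders. Then $|\Sigma|=N_0\ge\dots\ge N_n=1$. If $\Phi_k$ errs and $x_{-k}\ne0$, then $N_k\le N_{k-1}/2$, so this happens at most $\log_2|\Sigma|$ times. If $\Phi_k$ errs and $x_{-k}=0$, then $k$ is the only bidder with a nonzero quantity, so this happens at most once. Lemma~\ref{lem:key} now yields
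\[
\sum_k\Delta_k\le\sum_k\tilde\Delta_k+(1+\bar s)\Delta\le\big(1+t\log_2(nm+1)+\bar s\big)\Delta+(1+\bar s)\Delta .
\]
Finally, $nm+1\le n^2\rho+n+1\le2n^2\rho$, because $n\ge2$ and $\rho\ge1$.
\end{proof}

By part (i), a producer with zero cost on $[0,\bar x]$ can raise its expected profit by a factor of at most $1+\bar s$, however it divides and prices this capacity. By part (ii), for fixed $t$ and $\bar s$, an inverse ratio that is linear in $n$ requires a reported margin that is exponentially small in $n$.

Several ideas in these proofs come from other areas. Representing each point of a sumset by its lexicographically least decomposition, and then deleting one summand, is the method of Gyarmati, Matolcsi and Ruzsa~\cite{gmr}. The least-norm price is a form of the support constraint argument used in scenario optimization~\cite{cc} and in multiclass learning~\cite{ds}. The predictor in Theorem~\ref{thm:general} is the halving algorithm~\cite{littlestone}. Nonincreasing densities play a similar regularizing role in Hildenbrand's work on the law of demand~\cite{hildenbrand}.

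Theorem~\ref{thm:convex} also has a geometric special case. Take zero-price bids, let $d$ be $0$ on a compact set $A$ and $1$ elsewhere, and let the rates of a Laplace density tend to zero. For compact convex sets $0\in\X_k\subset\R^t_+$, with $B=\sum_k\X_k$ and $B_{-k}=\sum_{j\ne k}\X_j$, we obtain
\[
\sum_k\big[\vol(A+B)-\vol(A+B_{-k})\big]\le t\,\big[\vol(A+B)-\vol(A)\big].
\]
For convex $A$ this follows from the expansion into mixed volumes; see~\cite{fmz} for that expansion and related inequalities. For equal summands it is an estimate of the kind proved by Kneser for parallel sets~\cite{kneser}.

\section{Numerical and analytical examples}\label{sec:ex}

We begin with a small procurement auction, and then examine the tightness of the two theorems. All values are obtained from closed-form expressions.

\subsection{A simple example}

We adapt an example from~\cite{kk}. The operator must cover the demand and may over-procure. A rival offers a block of $800$ MW for $\$600$. A producer has $800$ MW at zero cost, and it is paid $\$600$ when truthful. Suppose that it submits $n$ divisible zero-price bids of $800/n$ MW instead. Each is paid $\$600$ if the demand exceeds $800(1-1/n)$ MW, and nothing otherwise.

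Let the density be proportional to $e^{s\xi/800}$ on $[0,800]$. The expected total payment is
\[
600\,n\,\frac{1-e^{-s/n}}{1-e^{-s}},
\]
which equals $600$ in the uniform case $s=0$. As in the proof of Corollary~\ref{cor:single}, we may take $\Omega=\R_+$, and Theorem~\ref{thm:convex} bounds this payment by $600(1+s)$. Table~\ref{tab:pay} compares the values.

\begin{table}[h]
\centering
\caption{Expected total payment, in dollars, to $n$ shill bids.}\label{tab:pay}
\vspace{.1cm}
\begin{tabular}{lrrrr}
\toprule
Demand & $n=2$ & $n=10$ & $n=100$ & Bound for all $n$\\
\midrule
Known, $800$ MW & 1200 & 6000 & 60000 & none\\
$s=4$ & 1057 & 2015 & 2397 & 3000\\
$s=1$ & 747 & 903 & 944 & 1200\\
Uniform & 600 & 600 & 600 & 600\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tightness of Theorem~\ref{thm:convex} and Theorem~\ref{thm:general}-(i)}

Fix $t\geq1$ and $s\ge0$, and let $Y=\{v\in\R^t_+:\one^\top v\le1\}$. Let $d(0)=0$, let $d=1$ on the rest of $\R^t_+$, and let $d=\infty$ elsewhere. This describes a backup unit with a start-up cost. Let $f$ be proportional to $e^{s\one^\top\xi}$ on $Y$ and zero elsewhere, so that Assumption~\ref{as:one} holds with $\beta=s\one$. Let $L=K$, and let each bidder offer $Y/n$ at zero price. The weighted capacity is then $s$, and we have $\Delta=1$ and $\Delta_k=\PP(\one^\top\xi>1-1/n)$. The density of $\one^\top\xi$ is proportional to $u^{t-1}e^{su}$ on $[0,1]$. Hence
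\[
\lim_{n\to\infty}\bar\gamma^{-1}=\Big(\int_0^1u^{t-1}e^{-s(1-u)}\,du\Big)^{-1}\ge\max\{t,\ t+s-1\}.
\]
The two lower bounds follow from $e^{-s(1-u)}\le1$ and from $u\le e^{-(1-u)}$, respectively. Thus the constant $t+s$ is exact for $s=0$, and it is always within one of the best possible constant.

For Theorem~\ref{thm:general}-(i), let $t=1$, and let $d(r)$ be $1$ for $r>0$ and $0$ otherwise. Take $n$ zero-price bids on $[0,1/n]$ and a Laplace density with center $1$ and rate $\bar s>0$. The expected total payment is $n\PP(1-1/n<\xi\le1)$, and $\Delta^0=\PP(0<\xi\le1)$. Their quotient tends to $\bar s/(1-e^{-\bar s})\ge\max\{1,\bar s\}$, which is within one of $1+\bar s$.

\subsection{Block bids and Theorem~\ref{thm:general}-(ii)}\label{sec:blocks}

Let $L=K$ consist of $n=tN$ bidders. For each type and each $j=1,\dots,N$, one bidder offers a block of size $2^{-j}$ at cost $2^{-j}$. Each point of the grid $Q=2^{-N}\{0,\dots,2^N-1\}^t$ is the total of exactly one set of blocks. With $\delta=2^{-N-1}$, define
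\[
d=d_0-\tau,\qquad d_0(r)=\sum_{i=1}^t\max\{r_i+1,0\},\qquad\tau(r)=\max\{\delta-\|r\|_\infty,0\}.
\]
The function $d$ is nonnegative. It is also nondecreasing, because $d_0$ has unit slope in each coordinate on the support of $\tau$. Let the coordinates of $\xi$ be independent Laplace variables, with any positive rates, and with $\xi$ centered at $\bar x/2$. Then Assumption~\ref{as:two} holds.

Buying the total $q\in Q$ costs $\one^\top q+d(\xi-q)\ge d_0(\xi)-\tau(\xi-q)$, with equality if $q=0$ or $\tau(\xi-q)>0$. Moreover, at most one of the values $\tau(\xi-q)$, $q\in Q$, is positive. If $Q_S$ denotes the totals available from $S$, we obtain
\[
\bar J(S)=\E[d_0(\xi)]-\sum_{q\in Q_S}\alpha_q,\qquad \alpha_q=\E[\tau(\xi-q)]>0 .
\]
The reflection $q\mapsto\bar x-q$ preserves $\alpha_q$, and it exchanges the totals that use block $k$ with those that do not. Hence $\Delta_k=\frac12\sum_{q\in Q}\alpha_q>\Delta/2$ for every $k$, and
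\[
\bar\gamma^{-1}>n/2 .
\]
Since the rates were arbitrary, the convexity assumption in Theorem~\ref{thm:convex} cannot be dropped.

Now take unit rates, so that $\bar s\le t$. We have $\Delta^0\le\one^\top\bar x+\delta\le t$. The supports of the functions $\tau(\cdot-q)$ tile the unit cube centered at $\bar x/2$. On this cube $f\ge4^{-t}$, and the mean of $\tau$ over its support is $\delta/(t+1)$. Therefore $\Delta\ge\Delta_k\ge4^{-t}\delta/(2t+2)$ and $\rho\le t(t+1)4^t2^{N+2}$. For $N\ge t$, the bound of Theorem~\ref{thm:general}-(ii) is at most an absolute constant times $tN=n$. These markets therefore attain it up to a constant factor.

\section{Conclusion}

With a known demand, one nonconvexity can make the gain from shill bidding proportional to the number of identities. We showed that this changes when the demand has a density whose logarithm grows at a bounded rate. For a coalition with convex bids, the inverse of the expected supermodularity ratio is then at most the number of supply types plus a weighted capacity. For arbitrary bids under free disposal and a log-Lipschitz density, we bounded the expected payments independently of the number of identities, and we bounded the inverse ratio logarithmically. These guarantees hold in expectation and depend on the offered capacity, so they are most useful where capacities are registered.

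In the example of Section~\ref{sec:blocks}, the logarithm is large because of the margin. We do not know whether the number of identities can be removed from the logarithm in Theorem~\ref{thm:general}-(ii).

\appendix
\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Optimality of the dispatch gives $J(L,\xi)=\sum_{k\in K}b_k(x_k^*)+R(\xi-q^*)$. Hence, almost surely,
\begin{align*}
\sum_{k\in K}p_k(\xi)-c(q^*)={}&\sum_{k\in K}\big[J(L_{-k},\xi)-J(L,\xi)\big]-\big[R(\xi)-J(L,\xi)\big]\\
&+\big[R(\xi)-R(\xi-q^*)-c(q^*)\big].
\end{align*}
The first line on the right has expectation $\sum_k\Delta_k-\Delta$. The second has expectation at most $\Pi^*$, since $q^*$ is a candidate in the minimum that defines $\Pi^*$. This proves the first inequality, and the definition of $\bar\gamma$ gives the second.\hfill$\blacksquare$

\section{The approximation step in Theorem~\ref{thm:convex}}\label{app:limit}

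Let the bids in $K$ be convex. Since $R$ may be discontinuous, we argue with epigraphs. For each $k$, choose a sequence $v^1_k,v^2_k,\dots$ in $\X_k$ such that the points $(v_k^i,b_k(v_k^i))$ are dense in the graph of $b_k$. Let $V_k^m=\{0,v_k^1,\dots,v_k^m\}$. For the nonzero $v\in V_k^m$, choose costs
\[
a^m_{k,v}\in\big(b_k(v)+2^{-m},\ b_k(v)+2^{-m+1}\big)
\]
such that the resulting polyhedral bids $b_k^m$ are generic. This is possible because almost all costs are generic. The convex sets $\epi b_k^m$ increase with $m$, they lie in $\epi b_k$, and their union is dense in $\epi b_k$. The weighted capacity of these bids is at most $s$. The generic case therefore gives $\sum_k\Delta_k^m\le(t+s)\Delta^m$, and it remains to show that $\Delta^m\to\Delta$ and $\Delta^m_k\to\Delta_k$.

Fix a nonempty $I\subseteq K$, and define
\[
A=\epi R,\qquad B=\sum_{k\in I}\epi b_k,\qquad B^m=\sum_{k\in I}\epi b_k^m .
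\]
The epigraph of $J(L_{-K}\cup I,\cdot)$ is $A+B$. With $\mu$ as in Lemma~\ref{lem:key}, we have
\[
\bar J(L_{-K})-\bar J(L_{-K}\cup I)=\mu\big((A+B)\setminus A\big),
\]
and the same holds with $B^m$ for the approximating bids. The set $\bigcup_mB^m$ is convex and dense in $B$, so it contains the relative interior $\ri B$. The increasing sets $A+B^m$ thus cover $A+B$, except for a subset of
\[
Z=(A+B)\setminus(A+\ri B).
\]

We claim that $Z$ is a Lebesgue null set. It is Borel, since both sums are $\sigma$-compact. Let $H$ be the linear span of $B$. It is also the affine hull of $B$, and it has positive dimension. Take $z\in Z$, and choose $a\in A$ with $z\in a+B$. The set $a+\ri B$ is convex and relatively open in $z+H$. It has $z$ in its closure, and it is disjoint from $Z$. It therefore occupies a fraction bounded away from zero of all small balls around $z$ in $z+H$. Hence no point of $Z$ is a density point of its slice $Z\cap(z+H)$. By the Lebesgue density theorem every such slice is null, and Fubini's theorem proves the claim.

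It follows that $\mu((A+B^m)\setminus A)\to\mu((A+B)\setminus A)$. Taking $I=K$ gives $\Delta^m\to\Delta$. Taking $I=K\setminus\{k\}$ gives $\Delta^m-\Delta^m_k\to\Delta-\Delta_k$, where both sides are zero if $n=1$. This completes the proof of Theorem~\ref{thm:convex}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{klemperer} P.~D. Klemperer and M.~A. Meyer, ``Supply function equilibria in oligopoly under uncertainty,'' \emph{Econometrica}, vol.~57, 1989.

\bibitem{vickrey} W.~Vickrey, ``Counterspeculation, auctions, and competitive sealed tenders,'' \emph{Journal of Finance}, vol.~16, 1961.

\bibitem{clarke} E.~H. Clarke, ``Multipart pricing of public goods,'' \emph{Public Choice}, vol.~11, 1971.

\bibitem{groves} T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.

\bibitem{ausubel} L.~M. Ausubel and P.~Milgrom, ``The lovely but lonely Vickrey auction,'' in \emph{Combinatorial Auctions}. MIT Press, 2006.

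\bibitem{yokoo} M.~Yokoo, Y.~Sakurai, and S.~Matsubara, ``The effect of false-name bids in combinatorial auctions: New fraud in internet auctions,'' \emph{Games and Economic Behavior}, vol.~46, 2004.

\bibitem{sher} I.~Sher, ``Optimal shill bidding in the VCG mechanism,'' \emph{Economic Theory}, vol.~50, 2012.

\bibitem{kswk} O.~Karaca, P.~G. Sessa, N.~Walton, and M.~Kamgarpour, ``Designing coalition-proof reverse auctions over continuous goods,'' arXiv:1711.06774, 2017.

\bibitem{lehmann} B.~Lehmann, D.~Lehmann, and N.~Nisan, ``Combinatorial auctions with decreasing marginal utilities,'' \emph{Games and Economic Behavior}, vol.~55, 2006.

\bibitem{kk} O.~Karaca and M.~Kamgarpour, ``Exploiting weak supermodularity for coalition-proof mechanisms,'' arXiv:1803.11030, 2018.

\bibitem{glt} Y.~Gafni, R.~Lavi, and M.~Tennenholtz, ``VCG under false-name attacks: A Bayesian analysis,'' arXiv:1911.07210, 2019.

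\bibitem{gt} Y.~Gafni and M.~Tennenholtz, ``Optimal mechanism design for agents with DSL strategies: The case of Sybil attacks in combinatorial auctions,'' arXiv:2210.15181, 2022.

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{gmr} K.~Gyarmati, M.~Matolcsi, and I.~Z. Ruzsa, ``A superadditivity and submultiplicativity property for cardinalities of sumsets,'' \emph{Combinatorica}, vol.~30, 2010.

\bibitem{cc} G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Mathematical Programming}, vol.~102, 2005.

\bibitem{ds} A.~Daniely and S.~Shalev-Shwartz, ``Optimal learners for multiclass problems,'' in \emph{Conference on Learning Theory}, 2014.

\bibitem{littlestone} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

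\bibitem{hildenbrand} W.~Hildenbrand, ``On the `law of demand','' \emph{Econometrica}, vol.~51, 1983.

\bibitem{fmz} M.~Fradelizi, M.~Madiman, and A.~Zvavitch, ``Sumset estimates in convex geometry,'' arXiv:2206.01565, 2022.

\bibitem{kneser} M.~Kneser, ``\"Uber den Rand von Parallelk\"orpern,'' \emph{Mathematische Nachrichten}, vol.~5, 1951.

\end{thebibliography}
\end{document}
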